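# The Arithmetic of Assume-Guarantee Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assume-guarantee reinforcement learning trains each component of an MDP network against an adversary and multiplies the local values. This adversary sees a component's new state before choosing the new labels of its neighbors, whereas real neighbors move at the same time as the component. We ask for the best composition rule once that advantage is removed. On one-way rings the answer is arithmetic. Along a two-parameter family of local risks $(\alpha,\gamma)$, we give a sound polynomial rule and determine exactly where it is optimal. For each $\gamma>0$ this happens at finitely many $\alpha$, and these sets together exhaust the rationals in $[0,1]$. It follows that a topology without two-way links has a semialgebraic optimal rule if and only if it is acyclic. We also show that small risks obey a bound close to the product, over any horizon, when either fan-in or fan-out is bounded.

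## 1 Introduction

A distributed controller can be certified one component at a time. Each component plays against an adversary that stands in for its neighbors, and a composition rule turns the values of these games into a bound for the network. In the assume-guarantee reinforcement learning (RL) of Kazemi et al. (2024), the rule is the product. Their Bellman equations let the adversary choose the neighbors' labels at time $t$ after seeing the component's state at time $t$. In the network itself, these are drawn simultaneously. *What is the best composition rule if the adversary also has to move simultaneously?*

Consider a ring of radio stations. Each draws one of $q$ channels at random and fails if its predecessor drew the same one. An adversary who sees the draw always forces a collision, so the product certifies nothing. Against a simultaneous adversary, the failure probability, or *risk*, is only $1/q$.

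These smaller risks cannot simply be put into the product. With three stations and two channels, the product promises success probability $1/8$, yet a collision is certain. One might expect a polynomial correction. Indeed, on a ring of three components with risks $(\alpha,\alpha,\gamma)$, the bound $(1-\alpha)(1-\alpha-\gamma)$ always holds. We show that it is optimal for some $\gamma>0$ *if and only if $\alpha$ is rational*. The difficulty is that state spaces and horizons are unbounded, so we must rule out networks that approach the bound through many small interactions.

**Contributions.**

1. We reduce optimal composition to an extremal problem for martingales (Theorem 2).
2. On one-way rings of every length $n\ge3$, we characterize the equality cases of a two-parameter polynomial rule by a hierarchy of matrix games (Theorem 3). This is the main result.
3. We deduce that one-way feedback admits no closed-form optimal rule, and that tightness of polynomial rules is undecidable (Corollaries 5 and 6).
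4. We give an explicit rule for networks of bounded fan-in or fan-out, under a condition on the risks that is independent of size and horizon (Theorem 7).

Two longer proofs are in the appendices.

## 2 Problem Statement

### 2.1 Network of Markov Decision Processes

We use the networks of Kazemi et al. A *topology* $T$ is a loopless digraph on $\{1,\dots,n\}$, and $\mathrm{Pre}(i)$ is the set of predecessors of $i$. The *one-way ring* $R_n$ has $\mathrm{Pre}(i)=\{i-1\}$, with indices modulo $n$.

Component $i$ is a finite Markov game $(S_i,s_{0i},A_i,B_i,\mathbf P_i,L_i)$ with labeling $L_i$ and input set $B_i=\prod_{j\in \mathrm{Pre}(i)}S_j$. Its policy $\mu_i$ selects an action from its *local history*: its own states and its predecessors' labels so far. At each step the components draw their next states independently given the past, each taking the current states of its predecessors as input.

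### 2.2 Component Specifications

Each component has a safety specification $\phi_i$, given by a finite automaton over its labels with a rejecting sink. This includes bounded reachability and invariance. A finite word is *safe* if it avoids the sink. We assume that initial labels are safe and that every safe word has a safe extension.

**Definition (Risk).** Let $d\in\{0,1,\dots,\infty\}$. A *delay-$d$ environment* for component $i$ supplies inputs $b(t)\in B_i$ as functions of $s_i(0),\dots,s_i(t)$, subject to two conditions:

- Each predecessor's label word starts with its initial label and stays safe.
- The labels of $b(t)$ depend only on $s_i(0),\dots,s_i(t-d)$.

The *delay-$d$ risk* of a policy is the supremum, over these environments, of the probability of violating $\phi_i$.

### 2.3 Problem Definition

Delay $0$ is the timing behind the product rule. Delay $1$ is simultaneous play, and it is the largest delay that is useful on every topology.

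**Proposition 1.** *Suppose that $i$ lies on a directed cycle of length $g\le d$. For every integer $M\ge1$, some network on $T$ fails surely, although $i$ has delay-$d$ risk $1/M$ and all other risks are $0$.*

*Proof.* Let labels equal states. At time $1$, component $i$ draws a uniform $x\in\{1,\dots,M\}$ and keeps it. The other components never fail, and those on the cycle pass $x$ along. Component $i$ fails if its input from the cycle at time $g$ equals $x$. In the network this always happens. A delay-$d$ environment must choose that input independently of $x$. ∎

Kazemi et al. also state their product bound with infima over fixed runs of the neighbor, in their section on the assume-guarantee interpretation. If conditioning on a run means supplying it as input, the case $g=2$, $d=\infty$ refutes that version.

From now on, risk means delay-$1$ risk.

**Problem (Optimal Composition).** For $\varepsilon\in[0,1]^n$, determine
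$$\Psi_T(\varepsilon)=\inf\ \mathbb P(\phi_1\wedge\dots\wedge\phi_n).$$
The infimum is over all networks on $T$, specifications and policies for which component $i$ has risk at most $\varepsilon_i$.

A composition rule is sound exactly when it is at most $\Psi_T$.

## 3 Optimal Assume-Guarantee Composition

### 3.1 Martingale Interpretation

A *move* from $u\in[0,1]^n$ consists of independent finitely-valued coins $x_1,\dots,x_n$ and functions $f_i(x_i,x_{\mathrm{Pre}(i)})\in[0,1]$ such that
$$\mathbb E_{x_i}f_i=u_i\quad\text{for every value of }x_{\mathrm{Pre}(i)}.$$
The move leads to the vector $(f_1,\dots,f_n)$. For example, *rounding* replaces each $u_i$ by an independent bit of mean $u_i$.

A *play* from $u$ is a finite tree of moves, each chosen as a function of all earlier coins, that ends in an outcome $\omega\in\{0,1\}^n$. We read $\omega_i=1$ as the failure of component $i$.

**Theorem 2.** *For every topology, $\Psi_T(\varepsilon)\ge\inf\mathbb P(\omega=0)$, where the infimum is over plays from $\varepsilon$. On a ring, every play is realized by a network with risks at most $\varepsilon$ and the same law of failures, so equality holds.*

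The proof is in Appendix A.

### 3.2 The Case of One-Way Rings

Consider a play on $R_n$ from $\varepsilon$. For every proper subset $I$ of the ring, $\prod_{i\in I}u_i$ is a martingale. To see this, integrate first over the coin of a member of $I$ whose successor is outside $I$, and repeat.

Hence the law of $\omega$ has the same proper marginals as the product law $\pi$ with means $\varepsilon_i$. The difference of the two laws therefore changes sign whenever one bit is flipped. For every $v\in\{0,1\}^n$ of even weight, this gives
$$\mathbb P(\omega=0)=\pi(0)-\pi(v)+\mathbb P(\omega=v).\tag{1}$$
So $\pi(0)-\pi(v)$ is a sound rule. It is optimal exactly when plays can make the outcome $v$ arbitrarily unlikely.

**Definition (Game hierarchy).** Let $V_1=\{0,1\}$. For $N\ge2$, let $V_N$ consist of $V_{N-1}$ and the values of all zero-sum matrix games with $K\ge2$ rows in which row $k$ has its entries in $V_{N_k}$, for positive integers satisfying $N_1+\dots+N_K\le N$.

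For example, $V_2=\{0,\frac12,1\}$. We use three properties.

- **Each $V_N$ is a finite set of rationals.** Inductively there are finitely many possible columns, and a rational matrix game has a rational value.
- **Every $j/N$ with $0\le j\le N$ lies in $V_N$.** Use an $N\times N$ circulant with $j$ ones in each row and zeros elsewhere.
- **Every positive element of $V_N$ is at least $1/N$.** If the value is positive, each column has a positive entry in some row $k$, and by induction this entry is at least $1/N_k$. The maximizing row player secures $1/N$ by choosing row $k$ with probability proportional to $N_k$.

**Theorem 3.** *Let $n\ge3$, $\alpha\in[0,1]$ and $\gamma\in(0,1]$. Put $\varepsilon=(\alpha,\alpha,\gamma,\dots,\gamma)$ for odd $n$ and $\varepsilon=(1-\alpha,\alpha,\gamma,\dots,\gamma)$ for even $n$. Then*
$$\Psi_{R_n}(\varepsilon)\ \ge\ \prod_{i=1}^n(1-\varepsilon_i)-\alpha(1-\alpha)\gamma^{n-2}.\tag{2}$$
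*Equality holds if and only if $\alpha\in V_{\lfloor1/\gamma\rfloor}$, and in that case some network attains the bound.*

*Proof.* For even $n$, replace the first coordinate $u_1$ by $1-u_1$ throughout each play. In both parities we then have plays from $(\alpha,\alpha,\gamma,\dots,\gamma)$. The event
$$E=\{\omega_1\ne\omega_2,\ \omega_3=\dots=\omega_n=1\}$$
corresponds to two even-weight outcomes of the original play, each of $\pi$-probability $\alpha(1-\alpha)\gamma^{n-2}$. By (1) and Theorem 2, the left side of (2) exceeds the right side by $\frac12\inf\mathbb P(E)$.

*Sufficiency.* We show by induction on $N$ that if $\alpha\in V_N$ and $\gamma\le1/N$, then some play has $\mathbb P(E)=0$. For $N=1$, round. The case $\alpha\in V_{N-1}$ follows from the induction hypothesis.

Otherwise $\alpha$ is the value of a matrix $G$ as in the definition. Restrict $G$ to the supports of a pair of optimal strategies. Every remaining row and column then yields exactly $\alpha$ against the opposing strategy. Let $N'\le N$ be the sum of $N_k$ over the remaining rows.

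Draw $x_1$ from the column strategy and $x_2$ from the row strategy. For $i\ge3$, let $x_i$ be row $k$ with probability $N_k/N'$. Set
$$f_1=G(x_n,x_1),\qquad f_2=G(x_2,x_1),\qquad f_i=\frac{\gamma N'}{N_{x_i}}\,\mathbf 1[x_i=x_{i-1}]\quad(i\ge3).$$
This is a move. If some $f_i$ with $i\ge3$ is zero, then $E$ is impossible and we round. Otherwise $x_2=\dots=x_n=k$ for some $k$. Then $f_1=f_2\in V_{N_k}$ and $f_3=\dots=f_n\le1/N_k$. Since $N_k<N$, the induction hypothesis completes the play.

*Necessity.* Condition a play on $\omega_4=\dots=\omega_n=1$, an event of probability $\gamma^{n-3}$. The coins of each move acquire the density $\prod_{i\ge4}f_i/u_i$. Under this law, the three blocks $x_1$, $x_2$ and $(x_3,\dots,x_n)$ are independent, and $x_1,x_2,x_3$ keep their distributions.

The first three coordinates therefore form a play on $R_3$ from $(\alpha,\alpha,\gamma)$. Proposition 8 in Appendix B shows that such plays can make $\mathbb P(\omega_1\neq\omega_2,\ \omega_3=1)$ arbitrarily small only if $\alpha\in V_{\lfloor1/\gamma\rfloor}$. ∎

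**Corollary 4 (Equal risks).** *Let $n\ge3$ and let every risk bound equal $\varepsilon\in(0,\frac12]$. For even $n$,*
$$\Psi_{R_n}=(1-\varepsilon)^n-\varepsilon^n.$$
*For odd $n$,*
$$\Psi_{R_n}\ge(1-\varepsilon)^n-(1-\varepsilon)\varepsilon^{n-1},$$
*with equality if and only if $1/\varepsilon$ is an integer.*

*Proof.* For odd $n$, take $\alpha=\gamma=\varepsilon$ in Theorem 3, and put $N=\lfloor1/\varepsilon\rfloor$. Since $0<\varepsilon\le1/N$, we have $\varepsilon\in V_N$ exactly when $\varepsilon=1/N$.

For even $n$, apply (1) with $v=(1,\dots,1)$. Take uniform bits as coins, with $f_1=2\varepsilon\mathbf 1[x_1\ne x_n]$ and $f_i=2\varepsilon\mathbf 1[x_i=x_{i-1}]$ for $i\geq 2$. These are never all positive, so after rounding $v$ has probability zero. ∎

**Corollary 5 (No closed form).** *Let $T$ have no pair of opposite arcs. If $T$ is acyclic, then $\Psi_T=\prod_i(1-\varepsilon_i)$. Otherwise $\Psi_T$ is not semialgebraic. It is not even first-order definable from real constants, $+$, $\times$, $<$ and $\exp$.*

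*Proof.* In the acyclic case, integrating the coins in reverse topological order shows that $\prod_i(1-u_i)$ is a martingale. Independent failures attain this bound.

Otherwise a shortest directed cycle is an induced ring $R$ of length at least three. Set all other risks to zero. We claim that $\Psi_T$ then equals $\Psi_R$. Adding components that never fail gives $\Psi_T\le\Psi_R$. Conversely, fixing the coins outside $R$ turns each move on $T$ into a move on $R$. Such moves satisfy $\Psi_R(u)\le\mathbb E\Psi_R(f)$, by Theorem 2 and concatenation of plays. Induction over a play gives $\Psi_T\ge\Psi_R$.

The set of $\alpha$ for which (2) is an equality for some $\gamma>0$ is $\bigcup_NV_N=\mathbb Q\cap[0,1]$. But every subset of $\mathbb R$ definable in the stated language is a finite union of points and intervals (Wilkie 1996). ∎

**Corollary 6.** *For some fixed topology $T$, the following is undecidable: given a rational polynomial $p$ with $p\le\Psi_T$ on $(0,\frac13]^n$, does $p=\Psi_T$ hold somewhere in this box?*

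*Proof.* For some fixed $k$, it is undecidable whether an integer polynomial $F$ in $k$ variables has a zero in nonnegative integers (Matiyasevich 1993). After a shift, the same holds for integers at least $3$.

Let $T$ be $k$ disjoint copies of $R_3$, with risks $(\alpha_j,\beta_j,\gamma_j)$. The copies run independently, so $\Psi_T$ is the product of their optimal rules. By (1), the $j$th factor is at least $(1-\alpha_j)(1-\beta_j-\gamma_j)>0$. Obtain $p$ from the product of these lower bounds by subtracting
$$\sum_j\big[(\alpha_j-\beta_j)^2+(\alpha_j-\gamma_j)^2\big]+\big[(\alpha_1\cdots\alpha_k)^{\deg F}F(1/\alpha_1,\dots,1/\alpha_k)\big]^2 .$$
By Corollary 4, $p$ meets $\Psi_T$ exactly when $F$ has a zero in integers at least $3$. ∎

### 3.3 The Case of Bounded Fan-In or Fan-Out

A simple rule is still available on sparse networks. Two-way links are allowed here, and only one of the two degrees needs to be bounded.

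**Theorem 7.** *Suppose that every component has at most $\Delta\ge1$ predecessors, or that every component has at most $\Delta$ successors. Put $m=\Delta(\Delta+1)$. If $\varepsilon\le1/(4m)$, then*
$$\Psi_T(\varepsilon,\dots,\varepsilon)\ \ge\ \Big(1-\frac{\varepsilon}{1-2m\varepsilon}\Big)^n .$$

*Proof.* *Ordering.* In the first case, every nonempty induced subgraph has a vertex with at most $\Delta$ successors in it. Place that vertex last and repeat. In the second case, repeatedly place first a vertex with at most $\Delta$ remaining predecessors. Either way, each vertex has at most $\Delta$ earlier successors and at most $\Delta$ later predecessors.

Number the vertices in this order, and put $C_k=\{k\}\cup\{j<k:k\in\mathrm{Pre}(j)\}$. Let $H$ be the undirected graph obtained by making each $C_k$ a clique. Its degree is at most $m$.

*Potential.* We use Shearer's polynomials $Z_S(u)=\sum_I\prod_{i\in I}(-u_i)$, where $I$ ranges over the independent sets of $H$ contained in $S$. With $H[i]$ the closed neighborhood of $i\in S$,
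$$Z_S=Z_{S\setminus\{i\}}-u_iZ_{S\setminus H[i]}.\tag{3}$$
Write $Z$ for the polynomial of the whole vertex set. Let $\Phi(u)=Z(u)$ if all $Z_S(u)$ are positive, and $\Phi(u)=0$ otherwise. Then $\Phi(\omega)=\mathbf 1[\omega=0]$ on $\{0,1\}^n$.

We claim that $\Phi$ is convex in the coordinates of any clique $C$. If $Z_S\le0$ for some $S$ disjoint from $C$, then $\Phi$ vanishes for all $u_C$. Otherwise we show that $\Phi=\max(Z,0)$, which suffices because $Z$ is affine in $u_C$. Suppose $Z(u)>0$, and scale $u_C$ up from zero to its given value. Then $Z$ is positive along the whole segment. If some $Z_S$ vanished on the segment, then at the first such point (3) would give $Z\le Z_S=0$, a contradiction.

*Moves.* Reveal the coins of a move in order, and follow the vector $\mathbb E[f\mid x_1,\dots,x_k]$. Its coordinates $j>k$ still equal $u_j$. A coordinate $j<k$ changes at step $k$ only if $k\in\mathrm{Pre}(j)$. So step $k$ is a martingale step within $C_k$, and Jensen's inequality gives $\mathbb E\Phi(f)\ge\Phi(u)$. By Theorem 2, $\Psi_T\ge\Phi$.

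*Evaluation.* Put $z=\varepsilon/(1-2m\varepsilon)\le2\varepsilon$, so that $z(1-z)^m\ge z(1-mz)\ge\varepsilon$. At $u=(\varepsilon,\dots,\varepsilon)$, induction on $|S|$ gives $Z_S\ge(1-z)Z_{S\setminus\{i\}}>0$. Indeed, the hypothesis yields $Z_{S\setminus\{i\}}\ge(1-z)^mZ_{S\setminus H[i]}$, and (3) completes the step. Hence $\Phi\ge(1-z)^n$. ∎

### 3.4 Putting it All Together

Delay-$1$ risks come from games on the same positions as delay-$0$ risks. A position $\xi$ records the component's state $s$, its predecessors' labels and the relevant automaton states. The optimal risk is the least nonnegative solution of $v=1$ at rejecting positions and, elsewhere,
$$v(\xi)=\min_a\ \max_{b,\ \ell'}\ \sum_{s'}\mathbf P_i(s,a,b,s')\,v(\xi').$$
Here $b$ ranges over inputs with the current labels, $\ell'$ over safe next labels, and $\xi'$ is the resulting position. For delay $0$, the maximum over $\ell'$ sits inside the sum.

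Both games are finite and turn-based, so minimax-Q learning applies to bounded-horizon specifications as before. Each component minimizes its own risk, and (1) or Theorem 7 composes the results.

## 4 Case Studies

### Channel Selection

In the ring from the introduction, the delay-$0$ risks are $1$ and the delay-$1$ risks are $\varepsilon=1/q$. For $15$ stations and $10$ channels, the delay-$0$ product is zero and the union bound is negative. Corollary 4 certifies a success probability above $0.205$.

For odd $n$, the true success probability is the fraction of proper colorings of a cycle, $((q-1)^n-(q-1))/q^n$. This equals the bound in Corollary 4, so channel selection is a worst network for its risks.

### Three Components

Take risks $(\alpha,\alpha,\frac25)$ with $\frac25\le\alpha\le\frac35$. The pairwise independent law $\pi(v)-(-1)^{|v|}\frac25\alpha(1-\alpha)$ meets (2) throughout this interval. Yet networks can approach the bound only at $\alpha=\frac12$, since $V_2=\{0,\frac12,1\}$. Thus contracts guarantee more than their first and second moments imply.

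With the third risk lowered to $\frac14$, the bound is attained at $\alpha=\frac37$. This is the value of the game with rows $(1,0)$ and $(\frac13,\frac12)$, whose entries lie in $V_1$ and $V_3$ respectively.

## 5 Related Work

Product bounds from local games are due to Lavaei et al. (2022) and Kazemi et al. (2024), whose dynamic programs use delay $0$. Kwiatkowska et al. (2010) give assume-guarantee rules for probabilistic automata, which Mertens, Quatmann and Katoen (2026) extend to uncertain models. Klukas and Neary (2026) compose contracts for sequentially dispatched subtasks. Bhardwaj, Singh and Bhardwaj (2026) bound joint reliability by optimizing over all laws with given moments. To our knowledge, the optimal rule for simultaneous environments on directed topologies has not been studied.

A single move is a form of hat guessing. Blažej, Dvořák and Opler (2021) relate that game to Shearer's polynomial. McInnis (2025) treats it on digraphs, including directed cycles, and observes that odd cycles defeat the natural acyclic-set polynomial. For one round and bounded fan-out, the directed local lemma used there tolerates risks of order $1/\Delta$. Theorem 7 needs order $1/\Delta^2$, but covers every horizon and also bounded fan-in. Its potential comes from Shearer (1985) and Scott and Sokal (2005). Harvey, Srivastava and Vondrák (2018) use this polynomial to fix variables one at a time. Plays are in the spirit of the bi-martingales of Aumann and Hart (1986).

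The closest precedent for Theorem 3 is in extremal graph theory. Goodman's (1959) bound says that edge density $1-\varepsilon$ forces triangle density $(1-\varepsilon)(1-2\varepsilon)$. For $0<\varepsilon\le\frac12$, it is asymptotically tight only at unit fractions (Bollobás 1976). Hatami and Norine (2011) derive undecidability from this, and Corollary 6 borrows their use of Hilbert's tenth problem. Those results concern one symmetric kernel. Here the kernels differ and are chosen adaptively over unboundedly many rounds, which produces the hierarchy $V_N$.

## 6 Conclusion

Making the local adversary simultaneous changes one Bellman equation and can greatly reduce the local risks. The resulting contracts still compose. Under one-way feedback, however, their optimal rule encodes the rational numbers and has no closed form.

Two quantitative questions remain open. Our proof does not estimate the gap in (2) when it is positive. Also, Theorem 7 tolerates risks of order $1/\Delta^2$, and we do not know whether order $1/\Delta$ is possible.

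## Appendix A: Proof of Theorem 2

**From networks to plays.** Let $h$ be a local history of component $i$ in which the predecessors' words are safe. Let $r_i(h)$ be the supremum of the violation probability over delay-$1$ environments continuing from $h$. Initially $r_i\le\varepsilon_i$, and $r_i(h)=1$ if the component's own word is unsafe.

An environment may supply any input $b$ with the current labels, fix any safe next labels $\ell$, and then continue nearly optimally. With $s$ the current state, it follows that
$$\sum_{s'}\mathbf P_i(s,\mu_i(h),b,s')\,r_i(h,s',\ell)\le r_i(h).\tag{4}$$

We follow the network until its first violation, maintaining a vector $u$ with $u_i\ge r_i(h_i)$. Start from $u=\varepsilon$. The coins $x_j$ are the next states. For $j\in\mathrm{Pre}(i)$, let $\hat\ell_j=L_j(x_j)$ if this keeps $j$'s word safe, and let $\hat\ell_j$ be a fixed safe label otherwise. Put
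$$W_i=r_i(h_i,x_i,\hat\ell),\qquad w_i=\mathbb E_{x_i}W_i .$$
By (4), $w_i\le u_i$. Define
$$f_i=1-(1-W_i)\frac{1-u_i}{1-w_i},$$
with $f_i=1$ when $w_i=1$. This is a move from $u$, and $f_i\ge W_i$.

If no violation occurs in this step, the invariant is preserved. If one occurs, every violator has $f_i=1$. Stop at the first violation or after $t$ steps, and round. In the resulting play, $\mathbb P(\omega=0)$ is at most the probability of no violation in $t$ steps. Letting $t\to\infty$ proves the inequality.

**From plays to ring networks.** Pad the play with trivial moves so that all leaves have equal depth. Each component has one action, and its label is its state. The state stores a clock, a node of the play and a list of coins. A move is simulated as follows.

1. Each component draws its coin as prescribed at its stored node.
2. In the next step it records the coin displayed by its predecessor.
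3. In $n-2$ further steps it receives the other coins by relay, never overwriting an entry. Invalid inputs are replaced by default coin values.
4. It passes to the corresponding child node.

At a leaf, component $i$ violates its specification if the $i$th coordinate is $1$. The closed network reproduces the play.

Against a delay-$1$ environment, the coin recorded in step 2 is independent of the component's own coin, given the past. The relayed coins do not affect the $i$th coordinate of the child. That coordinate is therefore a martingale from move to move, and the risk is $\varepsilon_i$. ∎

## Appendix B: Necessity in Theorem 3

Write a move on $R_3$ as $a(x,y)$, $b(y,z)$, $c(z,x)$, where $x,y,z$ are independent and
$$\mathbb E_ya=u_1,\qquad\mathbb E_zb=u_2,\qquad\mathbb E_xc=u_3 .$$
Let $\Lambda(u)$ be the infimum of $\mathbb P(\omega_1\ne\omega_2,\ \omega_3=1)$ over plays from $u$. It has two elementary properties.

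**(P1)** *$\Lambda$ is $1$-Lipschitz in each coordinate and nondecreasing in $u_3$.* To lower an initial coordinate, multiply that coordinate by a constant throughout the play and round at the end. To raise it, do the same to its complement. The final bit changes only in the chosen direction, with probability equal to the initial change.

**(P2)** *$\Lambda(u)\ge u_3|u_1-u_2|$.* This holds because $u_3(u_1-u_2)$ is a martingale.

**Proposition 8.** *If $\gamma_0\in(0,1]$ and $\Lambda(\alpha,\alpha,\gamma_0)=0$, then $\alpha\in V_{\lfloor1/\gamma_0\rfloor}$.*

*Proof.* We use induction on $N=\lfloor1/\gamma_0\rfloor$ and may assume $0<\alpha<1$. Fix $\gamma_-$ with $1/(N+1)<\gamma_-<\gamma_0$, and put
$$\kappa=\frac{(N+1)\gamma_--1}{N}>0.$$
Call a move *cheap* if $\mathbb E(c-1/N)_+\le\kappa/4$.

We first show that cheap moves cannot shift the first two coordinates while keeping them together. A nearly optimal play must therefore contain a move that is not cheap, and from such moves we extract a matrix game.

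Let $\mathbb P^*$ be the law of a play conditioned on $\omega_3=1$. Under $\mathbb P^*$, the coins of a move have density $c/u_3$. So $y$ is independent of $(z,x)$, and $(y,z)$ keeps its law. Consequently $u_1$ and $u_2$ are $\mathbb P^*$-martingales. Also $1/u_3$ is a $\mathbb P^*$-supermartingale, since $\mathbb E^*[1/c]=\mathbb P(c>0)/u_3$.

**Step 1: Cheap moves.** We claim that a cheap move with $u_3\ge\gamma_-$ satisfies
$$\operatorname{Var}^*(b)\le\frac{16}{\kappa}\operatorname{Var}^*(b-a).\tag{5}$$

Put $s(z)=\mathbb E_x(c(z,x)-1/N)_+$. For $c,c'\in[0,1]$,
$$cc'\ \ge\ \frac{c'}N-\Big(\frac1N-c\Big)_+=\frac{c'}N+c-\frac1N-\Big(c-\frac1N\Big)_+ .$$
Hence $\mathbb E_x[c(z,x)c(z',x)]\ge\kappa-s(z)$ for all $z,z'$. By Markov's inequality, $s(z)\le\kappa/2$ with probability at least $\frac12$.

Let $z'$ be an independent copy of $z$. For any functions $h(z)$ and $g(x)$, we get
$$\frac\kappa4\operatorname{Var}h\ \le\ \mathbb E\big[c(z,x)c(z',x)(h(z)-h(z'))^2\big]\ \le\ 4\,\mathbb E\big[c(z,x)(h(z)-g(x))^2\big].$$
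The first inequality uses $\mathbb E_{z'}(h(z)-h(z'))^2\ge\operatorname{Var}h$ for each $z$. The second uses $c\le1$ and
$$(h(z)-h(z'))^2\le2(h(z)-g(x))^2+2(h(z')-g(x))^2.$$
Take $h=b(y,\cdot)$ and $g=a(\cdot,y)+u_2-u_1$, and average over $y$. Since $u_3\le1$, this gives (5).

**Step 2: A move that is not cheap.** Take plays from $(\alpha,\alpha,\gamma_0)$ with $\delta=\mathbb P^*(\omega_1\ne\omega_2)\to0$. Stop at the first node that is a leaf, has $u_3<\gamma_-$, or carries a move that is not cheap. Let $U$ be the vector at that node.

Orthogonality of martingale increments and (5) give
$$\mathbb E^*(U_2-U_1)^2\le\delta,\qquad\mathbb E^*(U_2-\alpha)^2\le16\delta/\kappa .$$
Markov's inequality for $1/U_3$ gives $\mathbb P^*(U_3<\gamma_-)\le\gamma_-/\gamma_0<1$. The conditional $\mathbb P^*$-probability of $\omega_1\ne\omega_2$ at the stopping node has mean $\delta$.

We can therefore select stopping nodes with $u_3\ge\gamma_-$ along which $u_1,u_2\to\alpha$ and this conditional probability tends to zero. As $0<\alpha<1$, these nodes are eventually not leaves. After passing to a subsequence, we have a sequence of moves, none of them cheap, with
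$$u\to(\alpha,\alpha,\gamma),\qquad\gamma>\frac1{N+1},\qquad\mathbb E\Lambda(a,b,c)\to0.\tag{6}$$
For $N=1$ every move is cheap. This contradiction settles the base case.

All limits below are along this sequence, and we pass to subsequences freely.

**Step 3: Clustering.** View $a_x=a(x,\cdot)$ and $b_z=b(\cdot,z)$ as vectors in $L^2$ of the law of $y$. By (P2) and (6), there are numbers $r>0$ with $r\to0$ and
$$\mathbb E\big[c(z,x)\|a_x-b_z\|^2\big]\le r^4 .$$
Call $z$ *good* if $\mathbb E_x\big[c(z,x)\mathbf 1[\|a_x-b_z\|>r]\big]\le r$. Then $z$ is good with probability at least $1-r$. Since $c\le1$, every good $z$ satisfies
$$\mathbb P_x(\|a_x-b_z\|\le r)\ge u_3-r.$$

Take a maximal family of vectors $b_z$, with $z$ good, at pairwise distances greater than $2r$. It has at most $1/(u_3-r)$ members. We may assume that its size is constant and that its pairwise distances converge. Keep one representative $g_k$ from each group whose mutual distances tend to zero.

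The representatives stay a positive distance apart, and every good $b_z$ lies within some $\rho\to0$ of one of them. Put
$$\mathcal Z_k=\{z\text{ good}:\|b_z-g_k\|\le\rho\},\qquad \mathcal X_k=\{x:\|a_x-g_k\|\le\rho+r\}.$$
Eventually the $\mathcal Z_k$ partition the good values of $z$, and the $\mathcal X_k$ are disjoint.

Let $p_k=\lim\mathbb P(\mathcal Z_k)$ and $m_k=\lim\mathbb P(\mathcal X_k)$. Discard the indices with $p_k=0$, and let $K$ indices remain. Then $\sum p_k=1$ and $\sum m_k\le1$. Goodness gives
$$\mathbb E_x\big[c(z,x)\mathbf 1[x\in \mathcal X_k]\big]\ge u_3-r\qquad(z\in \mathcal Z_k),\tag{7}$$
so $m_k\ge\gamma$. Finally, $\mathbb E_zb=u_2$ and $\mathbb E_ya=u_1$ give
$$\Big\|\sum_kp_kg_k-\alpha\Big\|\to0,\qquad\mathbb E_yg_k\to\alpha.\tag{8}$$

**Step 4: One cluster.** Suppose $K=1$. By (8), $\mathbb E|b-\alpha|\to0$. By (P2) and (6), $\mathbb E[c|a-b|]\to0$.

Put $\gamma'=1/N+\kappa/8$. The moves are not cheap, so $\mathbb P(c\ge\gamma')\ge\kappa/8$, and in particular $\gamma'\le1$. On this event, $a$ and $b$ tend to $\alpha$ in mean. Now (P1) and (6) give $\Lambda(\alpha,\alpha,\gamma')=0$. Since $\lfloor1/\gamma'\rfloor<N$, the induction hypothesis yields $\alpha\in V_{N-1}\subseteq V_N$.

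**Step 5: Several clusters.** Suppose $K\ge2$, and put $N_k=\lfloor m_k/\gamma\rfloor\ge1$. Since $\sum N_k\le1/\gamma<N+1$, we have $\sum N_k\le N$, and so each $N_k<N$.

Choose $\gamma_k$ with $m_k/\gamma<1/\gamma_k<N_k+1$. By (7), the event
$$E_k=\{z\in \mathcal Z_k,\ x\in \mathcal X_k,\ c(z,x)\ge\gamma_k\}$$
satisfies
$$\mathbb P(E_k)\ \ge\ \mathbb E\big[(c-\gamma_k)\mathbf 1[z\in \mathcal Z_k,\ x\in \mathcal X_k]\big]\ \ge\ p_k(\gamma-\gamma_km_k)-o(1),$$
which is bounded away from zero. For $(z,x)\in E_k$, (P1) gives
$$\mathbb E_y\Lambda(a,b,c)\ \ge\ \mathbb E_y\Lambda\big(g_k(y),g_k(y),\gamma_k\big)-(2\rho+r).$$
By (6), the expectation on the right tends to zero.

Let $\lambda$ be a weak limit of the laws of $(g_1(y),\dots,g_K(y))$ on $[0,1]^K$. By continuity of $\Lambda$, every $v$ in its support satisfies $\Lambda(v_k,v_k,\gamma_k)=0$ for all $k$. Since $\lfloor1/\gamma_k\rfloor=N_k<N$, the induction hypothesis gives $v_k\in V_{N_k}$. In particular, the support is finite.

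Form the matrix whose columns are these vectors $v$. By (8), the row strategy $(p_k)$ yields exactly $\alpha$ against every column, and the column strategy $\lambda$ yields exactly $\alpha$ against every row. The game therefore has value $\alpha$, and $\alpha\in V_N$. ∎
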